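# Reputation and Equilibrium Selection in the War of Attrition under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-player war of attrition driven by a linear diffusion. Delaying the prize is strictly costly. Player 1 is the more enduring player, though not by enough to make holding fast dominant, and player 2 would leave at an interior threshold even as a monopolist. With positive probability, each player is a tough type who exits only when a monopolist would. We prove that this game has exactly one Nash equilibrium, without Markov or regularity restrictions on strategies, and even when public signals are available. As the tough types become rare, a critical exponent determines whether player 1 wins from every initial state. In the standard duopoly model, with priors of the same order, the firm with the higher liquidation value exits first, at its stand-alone threshold. Finally, no sequence of priors reproduces the local-time randomization found under complete information, when play starts at the randomization threshold.

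## 1 Introduction

Wars of attrition are used to predict who gives up, and when. Under uncertainty, the theory offers too many answers. Murto (2004) showed that either of two unequal duopolists may be the first to exit. Décamps, Gensbittel, and Mariotti (2022), henceforth DGM, discovered further equilibria in which players randomize at isolated thresholds, with hazards proportional to local time. As they point out, this leaves the multiplicity problem open.

The classical remedy in deterministic models is a small doubt about each player's willingness to concede. Indifference then gives differential equations for the two reputations, and a boundary condition selects one solution. With a diffusion and unequal players, this method is unavailable. The two reputations need not be tied together, concessions need not have hazard rates, and there is no evident candidate equilibrium to verify.

This paper carries out the reputational analysis in the model of DGM, under assumptions A1–A4 below. These make delay strictly costly, order the players by endurance, give the weaker one an interior monopoly exit threshold, and require the contest to be nontrivial.

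Our first main result, Theorem 1, is that the game with tough types has a unique equilibrium for all positive priors $z_1,z_2$. The Markov property in market conditions and reputations is a conclusion. The proof rests on a no-crossing principle for pairs of equilibria.

Our second main result, Theorem 2, identifies a critical exponent $\theta^*$. Let the priors vanish with $\log z_2/\log z_1\to\theta$. If $\theta>\theta^*$, the more enduring player 1 wins without attrition from every initial state. If $\theta<\theta^*$, there are initial states, possibly depending on the priors, from which he concedes at once with probability tending to 1.

Theorem 3 shows that $\theta^*<1$ in the duopoly model, and that $\theta^*>0$ when the firms are similar. With equal priors $z$, the stronger firm exits first with probability at most $z^{1-\theta_0}$, for an explicit $\theta_0<1$. Theorem 4 shows that a local-time strategy, started at its threshold, is never a limit of reputational equilibria.

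**Related Literature**

The perturbation comes from Kreps and Wilson (1982), Fudenberg and Tirole (1986), Kornhauser, Rubinstein, and Wilson (1989), and Abreu and Gul (2000). In the last paper, concession rates $\lambda_1,\lambda_2$ are constant, and player 1 concedes at once with probability $(1-z_1z_2^{-\lambda_1/\lambda_2})^+$. Our $\theta^*$ is the stochastic counterpart of $\lambda_2/\lambda_1$. The outcome selected in Theorem 3 is the analogue of the one that Ghemawat and Nalebuff (1985) derive under deterministic decline.

With a diffusion and complete information, Georgiadis, Kim, and Kwon (2022) rule out absolutely continuous Markovian mixing between unequal players. Décamps, Gensbittel, and Mariotti (2024) and Christensen and Schultz (2024) prove that Markov-perfect equilibria exist. Gieczewski (2025) obtains uniqueness when the state can turn against either player strongly enough to force surrender.

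Closest to this paper are Kwon and Palczewski (2022) and Cao and Palczewski (2026), who combine a diffusion with a continuum of private exit values. Both construct a symmetric equilibrium for ex ante identical firms, and the former prove uniqueness within a class of symmetric equilibria. We use two types, but treat unequal players and all equilibria. We know of no earlier uniqueness or selection theorem for an asymmetric diffusion war of attrition with two-sided private information.

Section 2 describes the model and Section 3 the equilibrium concept. Section 4 presents the no-crossing principle, and Section 5 the main results. Proofs are in Appendices A–C.

## 2 The Model

### 2.1 A War of Attrition with Tough Types

Market conditions follow a homogeneous diffusion $X$ on $\mathcal I=(\alpha,\beta)$, with continuous drift, continuous positive volatility, natural endpoints, and generator $\mathcal L$. The discount rate is $r>0$. If player $i$ concedes no later than his opponent $j$, he receives $R^i(X)$. If she concedes strictly first, he receives $G^i(X)$. Write
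$$D^i=G^i-R^i,\qquad f^i=(r-\mathcal L)R^i,\qquad g^i=(r-\mathcal L)G^i .$$

Player $i$ is *tough* with probability $z_i\in(0,1]$ and *normal* otherwise. Types are private, and independent of each other and of public events. A tough player exits only at the threshold $\alpha^i$, defined in A3, where the prize becomes worthless.

### 2.2 Technical Assumptions

The following assumptions hold throughout.

**A1** $R^i$ is $\mathcal C^2$. $G^i$ is $\mathcal C^1$ and piecewise $\mathcal C^2$, with locally bounded second derivative. For $h=R^i,G^i$, the process $e^{-rt}|h(X_t)|$ has an integrable supremum and tends to 0 almost surely.

**A2** $f^i$ is positive below some $x_0^i\in\mathcal I$ and negative above it. The stand-alone problem $V_{R^i}(x)=\sup_\tau\mathbf E_x[e^{-r\tau}R^i(X_\tau)]$ has stopping region $(\alpha,x_{R^i}]$, with $\alpha<x_{R^i}<x_0^i$.

**A3** $G^i\ge V_{R^i}$, with strict inequality exactly above some $\alpha^i<x_{R^i}$. Moreover, $g^i>0$ almost everywhere.

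**A4** $\alpha^2>\max\{\alpha,\alpha^1\}$ and $x_{R^1}\le x_{R^2}$. With $\zeta=\inf\{t:X_t\le\alpha^2\}$,
$$R^1(x_{R^1})>\mathbf E_{x_{R^1}}[e^{-r\zeta}G^1(X_\zeta)].$$

A1–A3 describe the setting of DGM, with $g^i>0$ in place of $g^i\ge0$. If the last inequality in A4 is strictly reversed, player 1 never concedes before $\zeta$ and the game is trivial. We do not treat the case of equality.

Neither type of player 2 stays beyond $\zeta$, because $G^2=R^2$ there and waiting is costly. We therefore start from $x>\alpha^2$ and end the game at $\zeta$ at the latest, with payoffs $G^1(\alpha^2)$ and $G^2(\alpha^2)$.

### 2.3 A Running Example: Exit in Duopoly

Let $X$ be a geometric Brownian motion with drift $\mu<r$. A duopolist earns $X_t$ and a monopolist $mX_t$, where $m>1$. Liquidation values are $0<l^1<l^2$. Then
$$R^i(x)=l^i-\frac{x}{r-\mu},\qquad D^i(x)=\sup_\tau\mathbf E_x\int_0^\tau e^{-rt}(mX_t-rl^i)\,dt .$$
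Here $f^i(x)=rl^i-x$ and $\alpha^i=x_{R^i}/m$, and $g^i(x)=(m-1)x$ above $\alpha^i$. A1–A3 hold.

A4 says that $\alpha^2$ lies below a threshold in $(\alpha^1,x_{R^1})$ computed by DGM (Appendix B). It thus holds exactly when $l^2/l^1$ belongs to some interval $(1,\bar l)$, which we assume. A tough firm can be viewed as one whose profit does not suffer from competition.

## 3 Strategies and Equilibrium Concept

### 3.1 Reputations

Public information is any filtration $(\mathcal F_t)$ that satisfies the usual conditions and in which $X$ is Markov with its given semigroup. Such a filtration is called *admissible*.

A *strategy* for player $i$ is an adapted, right-continuous, nonincreasing process $N^i\ge1$, with $N^i_{0-}=1/z_i$ and $N^i_t=N^i_{\zeta-}$ for $t\ge\zeta$. Before $\zeta$, $z_iN^i_t$ is the conditional probability that $i$ has not conceded. Thus $1/N^i_t$ is his reputation for toughness. The normal type draws $u$ uniformly from $(1,1/z_i)$ and stops at $\tau^i(u)=\inf\{t:N^i_t<u\}\wedge\zeta$. Set
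$$y^i=\log N^i,\qquad T^i=\inf\{t:N^i_t=1\}\wedge\zeta .$$
We say that player $i$, or $N^i$, *concedes at* $t$ if $N^i_s<N^i_{t-}$ for all $s>t$.

Let
$$C^i_t=\int_0^{t\wedge\zeta}e^{-rs}g^i(X_s)\,ds,\qquad K^i_t=e^{-rt}D^i(X_t)1_{\{t<\zeta\}}.$$
Before $\zeta$, $C^i$ is strictly increasing and $K^i>0$. By Dynkin's formula, stopping at $\tau$ yields $G^i(x)-z_j\ell^i(\tau)$, where
$$\ell^i(\tau)=\mathbf E\Big[\int_0^\tau N^j_t\,dC^i_t+N^j_{\tau-}K^i_\tau\Big].\tag{1}$$

**Definition 1** *An equilibrium is a pair $N=(N^1,N^2)$ such that $\tau^i(u)$ minimizes $\ell^i$ for each $i$ and almost every $u$.*

### 3.2 Properties of Best Replies

Define the continuation loss
$$W^i_\sigma=\operatorname*{ess\,inf}_{\tau\ge\sigma}\mathbf E\Big[\int_\sigma^\tau N^j\,dC^i+N^j_\tau K^i_\tau\,\Big|\,\mathcal F_\sigma\Big],\qquad M^i_t=W^i_t+\int_0^tN^j\,dC^i .$$
Then $W^i\le N^jK^i$. When equality holds, player $i$ is *in contact*.

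The process $Z^i=\int_0^\cdot N^jdC^i+N^jK^i$ is càdlàg, has an integrable supremum, is continuous at infinity, and jumps only downward. By optimal stopping theory (El Karoui (1981)), $M^i$ is therefore a càdlàg uniformly integrable submartingale. It is a martingale from any stopping time until the next contact.

**Lemma 1** *In equilibrium, $M^i$ is a martingale on $[0,T^i]$. Player $i$ is in contact whenever he concedes, and also at $T^i$ if $z_i<1$. The processes $N^1$ and $N^2$ have no common jump.*

Let $w^i(x)=\inf_\tau\mathbf E_x[C^i_\tau+K^i_\tau]$ be the loss against a tough opponent, and let $\Sigma^i=\{x>\alpha^2:w^i(x)=D^i(x)\}$. Before $\zeta$,
$$e^{-rt}w^i(X_t)\le W^i_t\le N^j_te^{-rt}w^i(X_t).\tag{2}$$
A tilde will denote a second equilibrium, with the same $X$ and filtration but possibly other priors.

**Lemma 2**

*(i) $w^i$ is continuous and positive above $\alpha^2$. We have $\Sigma^2=(\alpha^2,x_{R^2}]$ and $\Sigma^1=[x_*,x_{R^1}]$, with $\alpha^2<x_*<x_{R^1}$. For $\tau\le\zeta$,*
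$$\mathbf E_x[C^i_\tau+K^i_\tau]\ge w^i(x)+\mathbf E_x\int_0^\tau e^{-rt}(f^i1_{\Sigma^i})(X_t)\,dt.\tag{3}$$

*(ii) In equilibrium, $i$ concedes only in $\Sigma^i$. If $N^j_\sigma=1$ and $X_\sigma\in\Sigma^i$ at a stopping time $\sigma<\zeta$, then $N^i_\sigma=1$. If $z_1<1$, then $T^2\le T^1$.*

*(iii) There is $\underline x\in(\alpha^2,x_*)$, independent of the priors, such that $X_t>\underline x$ for $t<T^2$.*

*(iv) On the event that $T^2=\tilde T^2\in(0,\infty)$ and $X$ has visited $\Sigma^1$ by that time, $N^1_{T^2}=\tilde N^1_{T^2}$.*

## 4 Comparing Equilibria

### 4.1 Heuristics

Given two equilibria, define on $[0,\zeta)$ the bounded processes
$$a=\log\frac{\tilde N^1}{N^1},\qquad b=\log\frac{N^2}{\tilde N^2},\qquad p=\log\frac{W^1}{\tilde W^1},\qquad q=\log\frac{\tilde W^2}{W^2}.$$
By Lemma 1,
$$\begin{aligned}N^1\text{ concedes}&\Rightarrow p\ge b,&\qquad \tilde N^1\text{ concedes}&\Rightarrow p\le b,\\ \tilde N^2\text{ concedes}&\Rightarrow q\ge a,&N^2\text{ concedes}&\Rightarrow q\le a.\end{aligned}\tag{4}$$

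An *advance* is a stopping time at which $N^1$ or $\tilde N^2$ concedes. Only these concessions can raise $a$ or $b$. If $a,b>0$, both reputations are more favorable to player 1 in $N$ than in $\tilde N$. An advance then means that a player concedes in the equilibrium where he is better placed.

Revealed preference shows that each such concession calls for another one later. This is not yet a contradiction, because the resulting chain may have infinitely many steps and probability zero. Nor can the two players' martingales simply be added, because the relevant exchange rate $W^1/\tilde W^2$ is random. The proof starts where the gap between the equilibria is almost maximal and examines $n$ widely separated scales. Each scale contributes a fixed amount to a contradiction, whereas the exchange rate causes a total error of order $\sqrt n$.

### 4.2 The No-Crossing Principle

In the first result we allow a rescaling. Before forming $a,b,p,q$, the pair $(\tilde N^1,\tilde W^2)$ may be multiplied by a constant $c_1>0$, and $(\tilde N^2,\tilde W^1)$ by a constant $c_2>0$. The times $\tilde T^i$ are unchanged.

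**Proposition 1** *Suppose that*
$$a_t>0\text{ and }b_t>0\quad\Longrightarrow\quad t<\tilde T^1\wedge T^2,\tag{H}$$
*as is automatic when $c_1=c_2=1$. Then, from any advance on, $a^+b^+=a^+p^+=q^+b^+=0$.*

**Proposition 2** *Let $c_1=c_2=1$. At any stopping time before $\zeta$:*

*(i) If $N^1$ concedes and $b\ge0$, then $a\le0$. If $\tilde N^2$ concedes and $a\ge0$, then $b\le0$.*

*(ii) If $a\ge0$, then $p\le b^+$. If $b\ge0$, then $q\le a^+$.*

## 5 Main Results

### 5.1 Existence and Uniqueness

**Theorem 1** *Under A1–A4, for every $x>\alpha^2$, all priors in $(0,1]$, and every admissible filtration, there is exactly one equilibrium, up to indistinguishability. It is adapted to $X$ and does not depend on the filtration. Its continuation from a stopping time $\sigma<\zeta$ is the equilibrium with initial state $X_\sigma$ and priors $1/N^i_{\sigma-}$. The payoff of normal player $i$ is nondecreasing in $z_i$ and nonincreasing in $z_j$.*

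### 5.2 The Selection Result

Let $\Pi(x,z)$ be the equilibrium probability that player 1 exits first.

**Theorem 2** *Under A1–A4, there is $\theta^*\in[0,\infty)$ with the following properties.*

*(i) For each $\theta>\theta^*$ there is a constant $C_\theta$ such that, for all $x$ and $z$,*
$$\Pi(x,z)\le C_\theta\,z_2z_1^{-\theta}.$$
*If $z_2z_1^{-\theta}\to0$, the duration of the game converges in probability to $\inf\{t:X_t\le x_{R^2}\}$.*

*(ii) If $\theta^*>0$, then, for all $z$,*
$$\sup_x\mathbf P_x[\text{player 1 exits at time }0]\ge1-z_1z_2^{-1/\theta^*}.$$

Thus, as the priors vanish with $\log z_2/\log z_1\to\theta$, $\sup_x\Pi(x,z)$ tends to 0 if $\theta>\theta^*$ and to 1 if $\theta<\theta^*$. We do not identify the full limit outcome for $\theta\le\theta^*$.

**Theorem 3** *Assume A1–A4.*

*(i) Suppose that $f^1<f^2$ and $D^2<D^1$ above $\alpha^2$, as in the running example. Let $\theta_0=\max_{\Sigma^1}D^2/D^1<1$. Then $\theta^*\le\theta_0$ and $\Pi(x,z)\le z_2z_1^{-\theta_0}$.*

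*(ii) In the running example, $\theta^*>0$ if $l^2/l^1$ is close enough to 1.*

Priors of the same order therefore select the outcome in which the weaker firm leaves at its stand-alone threshold, however small the asymmetry. Reputation can reverse the order of exit, but only if the weaker firm's prior is of a larger order of magnitude.

### 5.3 Singular Strategies

Let $L^x$ be the local time of $X$ at $x$. When $x_{R^1}\ne x_{R^2}$, DGM show that randomization above the stopping regions of a Markov-perfect equilibrium occurs at isolated thresholds. Near such a threshold $x$, the randomizing player's survival probability is $e^{-\kappa L^x_t}$ for some $\kappa>0$.

**Theorem 4** *Assume A1–A4, and let $X_0=x>\alpha^2$, $\kappa>0$, and $i\in\{1,2\}$. There is no sequence of priors along which $z_iN^i_t\to e^{-\kappa L^x_t}$ in probability for all $t$ before $X$ leaves some neighborhood of $x$.*

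The reason is that, as long as his opponent's reputation is unchanged, a player has nothing more to concede in states already visited. A local-time strategy concedes anew at every visit.

## Appendix A: Proofs for Section 3

Started in a nondegenerate compact interval $J$, the process $X$ immediately spends positive time in the interior of $J$. This occupation time is lower semicontinuous in the path, and $\mathbf P_x$ is weakly continuous in $x$. Compactness then gives the following fact.

**(O)** If $\mathbf E_x\int_0^\tau e^{-rt}1_J(X_t)dt\to0$, then $\tau\to0$ in probability, uniformly over $x\in J$.

**Proof of Lemma 1.** A player can stop slightly after any given time, so $\inf\ell^i=\mathbf EW^i_0$. Also,
$$\ell^i(\tau)\ge\mathbf EZ^i_\tau\ge\mathbf EM^i_\tau\ge\mathbf EW^i_0 .$$
Hence $\tau$ is optimal if and only if
$$M^i\text{ is a martingale up to }\tau\quad\text{and}\quad W^i_\tau=N^j_{\tau-}K^i_\tau.\tag{A.1}$$

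By Fubini's theorem, almost surely the equality in (A.1) holds at $\tau^i(u)$ for almost every $u$. A jump time of $N^i$ equals $\tau^i(u)$ for an interval of values of $u$. Since $W^i\le N^jK^i$, it is a contact time at which $N^j$ does not jump. Any other concession time is a limit from the right of contact times, and so is a contact time.

Finally, $\tau^i(u)\uparrow T^i$ as $u\downarrow1$, and $Z^i$ jumps only downward. Thus $\mathbf EZ^i_{T^i}\le\mathbf EW^i_0$, which gives both the martingale property and contact at $T^i$. ∎

Condition (A.1) is preserved by conditioning on $\mathcal F_\sigma$. The continuation of an equilibrium from $\sigma<\zeta$ is therefore an equilibrium with state $X_\sigma$ and priors $1/N^i_{\sigma-}$. We call this *restarting*.

**Proof of Lemma 2.** Let $\psi$ and $\phi$ be the increasing and decreasing positive solutions of $\mathcal Lu=ru$. Let $\hat h$ be $h/\psi$, viewed as a function of $\phi/\psi$. In these coordinates, solutions of $\mathcal Lu=ru$ are affine, $(r-\mathcal L)h>0$ implies strict concavity, and optimal stopping values are least nonnegative concave majorants (Dayanik and Karatzas (2003)). Let $\Psi^i_x$ be the solution tangent to $R^i$ at $x$.

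(i) For player 2, $w^2=G^2-V_{R^2}$. For player 1, $\hat V_{R^1}$ consists of a segment from the origin followed by a strictly concave arc of $\hat R^1$. By A4, the terminal reward $G^1(\alpha^2)$ lies strictly above the arc and strictly below the extension of the segment. The tangent from this point touches the arc at a state $x_*\in(\alpha^2,x_{R^1})$, which gives $\Sigma^1$.

Each $w^i$ is $\mathcal C^1$ and piecewise $\mathcal C^2$, and satisfies $(\mathcal L-r)w^i+g^i=f^i1_{\Sigma^i}$. As $w^i\le D^i$ and $w^i(\alpha^2)=0$, Dynkin's formula gives (3). Positivity follows from $D^i>0$ and $g^i>0$.

(ii) By (2), contact requires $X\in\Sigma^i$. By (3) and (O), immediate stopping is the only best reply to a tough opponent from $\Sigma^i$. If $z_1<1$ and $T^1<\zeta$, then $X_{T^1}\in\Sigma^1\subset\Sigma^2$, so $N^2_{T^1}=1$.

(iii) For $x\notin\Sigma^1$ and $n\ge1$, let $u_n(x)$ be player 2's minimal loss when $N^1$ equals $n$ until $X$ hits $\Sigma^1$ and equals 1 thereafter. By (ii), off $\Sigma^1$,
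$$W^2_t\ge e^{-rt}u_{N^1_t}(X_t),$$
with equality at $T^2$. Let $e_x$ be the endpoint of $\Sigma^1$ nearest to $x$. By the concave-majorant characterization,
$$u_n(x)=nD^2(x)\iff x\le x_{R^2}\ \text{ and }\ \Psi^2_x(e_x)\ge G^2(e_x)-D^2(e_x)/n.\tag{A.2}$$
Let $O_n$ be the interior of the set of such $x$. We claim that
$$X_t\notin O_{N^1_t}\quad\text{for all }t<T^2.\tag{A.3}$$
Otherwise, with positive probability, $X_t\in O_{N^1_t}$ at some rational $t<T^2$. Until $X$ leaves a small interval, $N^1$ is then constant and $W^2=N^1K^2$. So $M^2$ has drift $N^1e^{-rs}f^2(X_s)>0$, contrary to Lemma 1.

The function $\Psi^2_{\alpha^2}$ is tangent to $G^2$ at $\alpha^2$, and $\hat G^2$ is strictly concave. Hence $\Psi^2_{\alpha^2}(x_*)>G^2(x_*)$. By continuity, some interval $(\alpha^2,\underline x]$ lies in every $O_n$. Now apply (A.3).

(iv) Write $T=T^2$, and suppose that $n=N^1_T<\tilde N^1_T=n'$. By (ii), $X_T\notin\Sigma^1$. Contact at $\tilde T^2$ gives (A.2) for $n'$ at $X_T$. Its last inequality is then strict for $n$. So $O_n$ contains the points between $X_T$ and $\Sigma^1$ that are close enough to $X_T$. After its last visit to $\Sigma^1$ before $T$, the process $X$ crosses these points while $N^1=n$. This contradicts (A.3). The case $n>n'$ is symmetric. ∎

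## Appendix B: Proofs for Section 4

Statements at a stopping time are understood on an event of positive probability known at that time. Exchanging both the players and the equilibria exchanges $(a,p)$ with $(b,q)$. We call the resulting statement the *mirror* statement.

For bounded $\mathcal F_\sigma$-measurable $k$, the process
$$Y^k_t=W^1_t-e^k\tilde W^1_t+\int_\sigma^t(N^2-e^k\tilde N^2)\,dC^1\tag{B.1}$$
is a submartingale as long as $\tilde M^1$ is a martingale. Its integrand has the sign of $b-k$. The next two lemmas, and their mirrors, hold for any $c_1,c_2$.

**Lemma 3** *If $b_\sigma\le k<p_\sigma$, then, with positive probability, $\tilde N^2$ concedes at a stopping time $\rho\ge\sigma$ with $b_\rho\ge k$ and $a_\rho\ge a_\sigma$.*

**Proof.** Let $\rho=\inf\{t\ge\sigma:b_t>k\}$. Let $\tau\le\zeta$ be player 1's next contact time in $\tilde N$. Then $\tau>\sigma$, and $\tilde N^1$ is constant on $[\sigma,\tau)$. By (B.1), $W^1-e^k\tilde W^1$ is positive at $\rho\wedge\tau$ with positive probability.

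At $\tau$, this difference is at most $(N^2_\tau-e^k\tilde N^2_\tau)K^1_\tau$. On $\{\tau\le\rho\}$, it can thus be positive only if $\tilde N^2$ jumps at $\tau=\rho<\zeta$, and then $\tilde N^1$ does not jump. Hence $\rho<\zeta$ and $\tilde N^1_\rho=\tilde N^1_\sigma$ with positive probability. At $\rho$, $\tilde N^2$ concedes and $b_\rho\ge k$. ∎

**Lemma 4** *Let $N^1$ concede at $\sigma<\tilde T^1$, and let $\varepsilon>0$. With positive probability, $\tilde N^2$ concedes at a stopping time $\rho\ge\sigma$ such that*
$$a\ge a_\sigma-\varepsilon\text{ on }[\sigma,\rho],\qquad b_\rho\ge b_\sigma-\varepsilon,\qquad p_\rho\ge b_\sigma .$$

**Proof.** Put $k=b_\sigma$ and
$$\tau=\inf\{t\ge\sigma:\tilde N^1_t<e^{-\varepsilon}\tilde N^1_\sigma\}\wedge\tilde T^1>\sigma .$$
Let $\rho$ be the first time from $\sigma$ on at which $\tilde N^2$ concedes and $b\ge k-\varepsilon$. The set of these times is closed under decreasing limits, and $b\le k$ on $[\sigma,\rho)$. Let $E$ be the event that either $\rho<\tau$, or $\rho=\tau<\zeta$ and $\tilde N^1$ does not jump at $\tau$. It suffices to show that $p_\rho\ge k$ with positive probability on $E$.

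Suppose not. Off $E$, either $\tau=\zeta$ or $b_\tau\le k$, because there are no common jumps. Also, $\tilde W^1_\tau=\tilde N^2_\tau K^1_\tau$. Hence $Y^k_{\rho\wedge\tau}\le0$, strictly on $E$, whereas $Y^k_\sigma\ge0$ by (4). All these inequalities must be equalities. So $E$ is null, $p_\sigma=k$, and $b=k$ on $[\sigma,\tau]\cap[0,\zeta)$.

It follows that $\tilde N^2$ is constant on $[\sigma,\tau]$, and that $\tilde W^1_\sigma=\tilde N^2_\sigma K^1_\sigma$. The martingale property gives
$$K^1_\sigma=\mathbf E[C^1_\tau-C^1_\sigma+K^1_\tau\mid\mathcal F_\sigma].$$
As $X_\sigma\in\Sigma^1$ and $\tau>\sigma$, this contradicts (3). ∎

Fix $\bar x\in(x_{R^2},\beta)$. Given an origin of time, let $\vartheta$ be the earlier of time 1 and the first visit to $\bar x$. There is $\pi>0$ such that, from any state in $[\underline x,x_{R^2}]$, $X$ reaches $\underline x$ before $\vartheta$ with probability at least $\pi$.

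**Proof of Proposition 1.** The proof has four steps. The constants $c,C>0$ may change from line to line, but do not depend on the parameters $\varepsilon,n,k$ below.

*Step 1: a maximal gap.* Let $H=\log(N^1N^2\tilde N^1\tilde N^2)$, which is bounded and nonincreasing. Choose $\delta>0$ with $\delta|a|,\delta|b|\le1$, and set
$$\Theta=a^+b^+e^{-\delta H}.$$
Let $\Theta^*$ be the supremum, over advances, of the essential supremum of $\Theta$.

By the choice of $\delta$, concessions of $\tilde N^1$ and $N^2$ cannot raise $\Theta$. After an advance, a first passage of $\Theta$ above a level exceeding $\Theta^*$ would thus be an advance, which is impossible. Together with Lemma 3 and its mirror, this gives, from any advance on,
$$\max\{a^+b^+,\ a^+p^+,\ q^+b^+\}\le\Theta^*e^{\delta H}.\tag{B.2}$$
It remains to show that $\Theta^*=0$. Suppose that $\Theta^*>0$.

Take an advance at which $\Theta\ge\Theta^*-\varepsilon$, so that $a,b\in[c,C]$. By (H), Lemma 4 or its mirror applies. It yields an advance at which neither $a$ nor $b$ has fallen by more than $\varepsilon$. By (B.2), neither has risen by more than $C\varepsilon$. Condition on this event, and take this advance as the origin of time and discounting. Using (4), we obtain
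$$p_0\ge b_0-C\varepsilon,\qquad q_0\ge a_0-C\varepsilon,\qquad \Theta^*e^{\delta H_0}\le a_0b_0(1+C\varepsilon).\tag{B.3}$$
By (H) and Lemma 2, $X_0\in[\underline x,x_{R^2}]$.

*Step 2: the scales.* Let $n$ be large. Put $h_k=n^{k-n-1}$ for $0\le k\le n$, and take $\varepsilon=h_0$. Set $\tau_0=0$ and, for $k\ge1$,
$$\tau_k=\vartheta\wedge\inf\{t:a_t<a_0(1-h_k)\text{ or }b_t<b_0(1-h_k)\}.$$
Let $E_k$ be the event that this infimum is at most $\vartheta$, and let $E_0$ be the sure event. These events decrease.

By (H), $\tau_n\le\tilde T^1\wedge T^2$. Lemma 2(iii) then gives $\mathbf P[E_n]\ge\pi$, and $X\in[\underline x,\bar x]$ on $[0,\tau_n]$. By (2), $W^1,\tilde W^2\in[c,C]$ on this time interval. Define
$$P_k=\frac{p_{\tau_k}}{b_0}-1,\qquad Q_k=\frac{q_{\tau_k}}{a_0}-1 .$$

Before $\tau_k$, (B.2)–(B.3) give $b\le b_0(1+Ch_k)$. If $\tilde N^1$ does not jump at $\tau_k$, then $a_{\tau_k}\ge a_0(1-h_k)$, and (B.2) gives the same bound for $p_{\tau_k}$. If it does jump, then $p_{\tau_k}\le b_{\tau_k}\le b_{\tau_k-}$. The mirror argument bounds $q_{\tau_k}$, and the case $k=0$ follows directly from (B.2)–(B.3). So there is a constant $\Gamma$ such that
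$$P_k,Q_k\le\Gamma h_k\qquad(0\le k\le n).$$
Let $\bar P_k=\max\{P_k,-2\Gamma h_k\}$ and $\bar Q_k=\max\{Q_k,-2\Gamma h_k\}$.

*Step 3: an upper bound.* Let $k\ge1$. On $E_k$, suppose that $a$ crosses its level, the other case being the mirror. Then $\tilde N^1$ concedes at $\tau_k$, and $H_{\tau_k}\le H_0-a_0h_k$. By (4), (B.2), (B.3), and $\varepsilon\le h_k/n$, at time $\tau_k$ we have
$$p^+q^+\le b^+q^+\le a_0b_0(1-ch_k).$$
If $P_k,Q_k\ge-2\Gamma h_k$, this gives $P_k+Q_k\le-ch_k+4\Gamma^2h_k^2$. Otherwise $\bar P_k+\bar Q_k\le-\Gamma h_k$. Since $h_k\le1/n$, we get $\bar P_k+\bar Q_k\le-ch_k$ on $E_k$ in both cases.

Off $E_{k-1}$ we have $\tau_k=\tau_{k-1}$, so the sum is at most $2\Gamma h_k/n$. On $E_{k-1}\setminus E_k$ it is at most $2\Gamma h_k$, and these events are disjoint. Therefore
$$\sum_{k=1}^n\frac{\mathbf E[\bar P_k+\bar Q_k]}{h_k}\le-c\pi n+4\Gamma.\tag{B.4}$$

*Step 4: a lower bound.* Let $\omega_k=W^1_{\tau_k}$ and
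$$U_k=(W^1-e^{b_0}\tilde W^1)_{\tau_k}=\omega_k(1-e^{-b_0P_k})\le b_0\omega_k\bar P_k .$$
Before $\tau_k$, the integral in $Y^{b_0}$ grows at rate at most $Ch_k$. With (B.3), the submartingale property gives $\mathbf EU_k\ge-Ch_k$. Since $U_k\le Ch_k$, it follows that $\mathbf E|U_k|\le Ch_k$. The same property gives
$$\mathbf E[U_k+Ch_k(\tau_k-\tau_{k-1})\mid\mathcal F_{\tau_{k-1}}]\ge U_{k-1}.$$
Divide by $b_0\omega_{k-1}$ and take expectations. As $|\bar P_k|\le2\Gamma h_k$,
$$\frac{\mathbf E\bar P_k}{h_k}\ge-C\Big(\frac1n+\mathbf E[\tau_k-\tau_{k-1}]+\mathbf E|\omega_k-\omega_{k-1}|\Big).$$

Up to $\tau_n$, $M^1$ is a bounded nonnegative submartingale. Hence
$$\sum_k\mathbf E\big[(M^1_{\tau_k}-M^1_{\tau_{k-1}})^2\big]\le\mathbf E\big[(M^1_{\tau_n})^2\big]\le C .$$
The Cauchy–Schwarz inequality yields $\sum_k\mathbf E|\omega_k-\omega_{k-1}|\le C\sqrt n$. With the mirror estimate, the left side of (B.4) is at least $-C\sqrt n$. This is a contradiction for large $n$. ∎

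**Proof of Proposition 2.** Part (ii) follows from (i), Lemma 3, and its mirror. To prove the first claim of (i), let $a^*$ be the essential supremum of $a$ over stopping times at which $N^1$ concedes and $b\ge0$. Suppose that $a^*>0$.

*Step 1. If $N^1$ concedes at $\sigma$, with $a_\sigma\ge a^*/4$ and $b_\sigma\ge0$, then $b=0$ on $[\sigma,\tau)$, where $\tau=\inf\{t\ge\sigma:a_t<a^*/8\}\wedge\zeta$.*

By Proposition 1, $b\le0$ on $[\sigma,\tau)$. If $\tau<\zeta$, then $b_\tau\le0$ as well: either $a_\tau>0$, or $\tilde N^1$ jumps and $\tilde N^2$ does not. As $\tilde N^1$ concedes at $\tau$, we get $p_\tau\le0$. Now $Y^0$ is a submartingale on $[\sigma,\tau]$ with $Y^0_\sigma\ge0$. Its integral term must therefore vanish, which proves the claim.

*Step 2.* Choose such a $\sigma$ with $a_\sigma\ge a^*-\varepsilon$. Lemma 4 and (4) give a concession time $\rho$ of $\tilde N^2$ with $q_\rho\ge a^*-2\varepsilon$. By Step 1, $b=0$ on $[\sigma,\rho]$. Let
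$$\nu=\inf\{t\ge\rho:q_t<a^*/2\}\wedge\zeta .$$

We show that $b=0$ on $[\sigma,\nu)$. On $[\rho,\nu)$ we have $q>0$, so $b\le0$ by Proposition 1. Step 1 gives $b=0$ until $a$ falls below $a^*/8$. From then on, while $a\le a^*/4<q$, (4) prevents $N^2$ from conceding, so $b$ cannot fall. At the next passage of $a$ above $a^*/4$, $N^1$ concedes. At that time $N^2$ does not jump, since either $N^1$ jumps or $a\le a^*/4<q$. Step 1 thus applies again. There are finitely many such rounds, because $a$ has bounded variation.

The definition of $a^*$ now gives $a\le a^*$ on $[\sigma,\nu)$. The mirror of Lemma 3 gives $q\le a^*$ there.

*Step 3.* We show that $\nu\le T^2$. First, $T^2>\sigma$. Otherwise $\tilde N^2_\sigma=1$, and Lemma 2(ii) would give $\tilde N^1_\sigma=1$, contrary to $a_\sigma>0$. If $T^2<\nu$, then $T^2=\tilde T^2\ge\rho$ by Step 2. Contact in both equilibria gives $a=q>0$ at that time, contrary to Lemma 2(iv).

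*Step 4.* Take $\rho$ as the origin. The process $e^{a^*}W^2-\tilde W^2$, stopped at $\nu\wedge\vartheta$, is a nonnegative supermartingale with initial value at most $C\varepsilon$. With probability at least $\pi$, $X$ reaches $\underline x$ before $\vartheta$, and $\nu$ has occurred by then. On that event, the value at $\nu$ is at least $(e^{a^*}-e^{a^*/2})W^2_\nu\ge c$. This is impossible for small $\varepsilon$.

For the second claim of (i), Steps 1–2 are mirrored. Thus $a=0$ on $[\sigma,\nu)$, and $\nu$ is the first passage of $p$ below $b^*/2$. As before, $\tilde T^1>\sigma$. If $\tilde T^1<\nu$, then $T^1=\tilde T^1$, and $b=p>0$ at that time. But Lemma 2(ii) gives $N^2=\tilde N^2=1$ there. Hence $\nu\le\tilde T^1$. When $X$ reaches $\underline x$, we have $N^2=\tilde N^2=1$ and so $p=0$. Thus $\nu$ has occurred by then, and the mirror of Step 4 applies. ∎

## Appendix C: Proofs for Section 5

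**Proof of Theorem 1.** If a prior equals 1, Lemma 2(ii) determines the equilibrium. Assume in Steps 1–3 that $z_1,z_2<1$.

*Step 1: uniqueness.* Let $N$ and $\tilde N$ have the same priors. Put $\Delta^i=\tilde N^i-N^i$ and $S=\max\{\Delta^1,\Delta^2,0\}$. We use Propositions 1–2 with the equilibria in either order.

A first passage of $a\wedge b$ above a positive level would be an advance, so $\Delta^1\Delta^2\ge0$. Where $\Delta^1,\Delta^2\ge0$, Proposition 2(ii) gives $\tilde W^i\ge W^i$ for both players.

Fix $\varepsilon>0$. Let $\sigma_k$ be the successive passage times of $S$ above $\varepsilon$, each followed by the next zero $\tau_k$ of $S$, capped at $\zeta$. If $\tau_k<\zeta$, then $\Delta^1=\Delta^2=0$ at $\tau_k$. Indeed, $\Delta^i<0$ would require a jump of $\tilde N^i$ while $\Delta^j\ge0$, contrary to Proposition 2(i).

There are no common jumps. So, at $\sigma_k$, some $N^i$ concedes with $\Delta^i\ge\varepsilon$ and $\Delta^j\le\varepsilon$. By Proposition 2(i), $\Delta^j>0$ there. Contact gives
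$$\tilde W^i-W^i\le\Delta^jK^i\le C\varepsilon\quad\text{at }\sigma_k .$$
The process $\tilde M^i-M^i$ is a supermartingale until $\tilde T^2\le\tilde T^1$. Hence
$$\mathbf E\int_{\sigma_k}^{\tau_k\wedge\tilde T^2}\Delta^j\,dC^i\le C\varepsilon\,\mathbf P[\sigma_k<\zeta].$$
After $\tilde T^2$, we have $\Delta^2=0$ on $\{S>0\}$. Summing over $k$ therefore gives
$$\mathbf E\int_0^\zeta e^{-rt}\min\{\Delta^2g^1,\Delta^1g^2\}1_{\{S>\varepsilon\}}\,dt\le C\,\mathbf E[\varepsilon\,\#\{k:\sigma_k<\zeta\}].$$

The heights of the excursions of $S$ have a bounded sum, since $S$ has bounded variation. The variable inside the last expectation is at most the sum over excursions of $\min\{\varepsilon,\text{height}\}$. The right side thus tends to 0 with $\varepsilon$. The left side increases as $\varepsilon\downarrow0$, so it vanishes for every $\varepsilon$. But both $\Delta^i$ are positive on an interval following any $\sigma_k<\zeta$. Hence $S\equiv0$ and, by symmetry, $N=\tilde N$.

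*Step 2: existence for some filtration.* Let the normal types stop only at dates $k2^{-n}\le n$, or never. Let them observe $X$ only at these dates, rounded to a finite grid that becomes dense as $n\to\infty$. With losses (1), this finite game has a mixed equilibrium $N^n$, with equilibrium losses $v^i_n$.

By the theorems of Helly and Skorokhod, we may pass to a subsequence along which, almost surely, copies $X^n$ converge locally uniformly to $X$, and $N^n$ converges to some $N$ at continuity points. All the $X^n$ have the same law. By Lusin's theorem, their Borel functionals with values in a Polish space converge in probability. This applies to $\zeta$, to the density of $C^i$ in $L^1(dt)$, and to $e^{-rt}D^i(X_t)$ in the uniform norm. A1 supplies uniform integrability. The Markov property, tested against continuous functions of the past, passes to the limit. So the filtration generated by $(X,N)$ is admissible.

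The quantile times converge for almost every $u$. By Fatou's lemma, the average over $u$ of $\mathbf EZ^i_{\tau^i(u)}$ is at most $\liminf v^i_n$.

Conversely, $\limsup v^i_n\le\mathbf EZ^i_\tau$ for every stopping time $\tau$. By right-continuity, it suffices to treat $\tau$ with finitely many values, each decided strictly in advance, and none a fixed time of discontinuity of $N$ or $K^i$. Approximate its decisions in $L^1$ by continuous $[0,1]$-valued functions of finitely many past values of $(X,N)$, taken at continuity times. After rounding, these define feasible randomized deviations in the finite games, and their losses converge. Thus almost every $\tau^i(u)$ minimizes $\mathbf EZ^i_\tau$.

It remains to exclude ties. In the finite game, a delay by a small dyadic $h$ is unprofitable. Since $C^i$ is continuous and $K^i$ has no upward jump, for fixed $T$ this gives
$$\mathbf E\int_{[0,T)}K^{i,n}_t\big(N^{j,n}_{t-}-N^{j,n}_{(t+h)-}\big)(-dN^{i,n}_t)\le o_h(1),$$
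uniformly in large $n$. Adding over the players,
$$\mathbf E\iint_{s,t<T,\ |s-t|<h}(K^{1,n}\wedge K^{2,n})_{s\wedge t}\,dN^{1,n}_s\,dN^{2,n}_t\le o_h(1).$$
This bound passes to the limit by lower semicontinuity. Letting $h\to0$ shows that $N^1$ and $N^2$ have no common jump before $\zeta$. Hence $\ell^i(\tau^i(u))=\mathbf EZ^i_{\tau^i(u)}$ for almost every $u$. So $N$, frozen at $\zeta$, is an equilibrium.

*Step 3: adaptedness.* We use the coupling argument of Yamada and Watanabe (1971). Let $\tilde N$ be a copy of $N$, conditionally independent of it given $X$. By admissibility, the past of either copy up to $t$ is independent of $X$ and of the other copy, given the past of $X$. Martingales of either filtration thus remain martingales in the joint one. By (A.1), both copies are equilibria there, so they coincide by Step 1.

Hence $N$ is a function of $X$, and admissibility makes it adapted to $X$. By (A.1) again, it is an equilibrium for every admissible filtration. The statement on continuations follows by restarting.

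*Step 4: monotonicity.* Suppose that $z_1\ge\tilde z_1$ and $z_2\le\tilde z_2$, that is, $a_{0-},b_{0-}\ge0$. If $\tilde N^1$ jumps at 0, then $p_0\le b_0\le b_{0-}$. Otherwise $a_0\ge0$, and Proposition 2(i) gives $b_0\le b_{0-}$, whether or not $\tilde N^2$ jumps. Then $p_0\le b_0^+\le b_{0-}$. In both cases $z_2W^1_0\le\tilde z_2\tilde W^1_0$. The mirror argument treats player 2. ∎

From now on, the filtration is that of $X$. Let $\mathcal S^i$ be the set of triples $(x,y^1_0,y^2_0)$ arising in equilibria in which player $i$ concedes at time 0. Restarting and Proposition 2(i) give two facts.

**(F1)** At any stopping time at which $i$ concedes, $(X,y^1,y^2)\in\mathcal S^i$ almost surely.

**(F2)** If $(x,v_1,v_2)\in\mathcal S^i$, then at any stopping time before $\zeta$ with $X=x$ and $y^j\le v_j$, we have $y^i\le v_i$.

**Lemma 5** *For each $\kappa>0$ there is $c>0$ such that, whatever the priors, if player 1 concedes at 0 and $y^2_0\ge\kappa$, then $\mathbf E\int_0^{T^2}e^{-rt}1_{\Sigma^1}(X_t)\,dt\ge c$.*

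**Proof.** Otherwise, by (O), $T^2\to0$ in probability along a sequence of such equilibria. Stopping at $T^2\wedge\vartheta$ then gives $W^1_0/N^2_0\le e^{-\kappa}D^1(x)+o(1)$. This contradicts contact, as $D^1$ is bounded away from 0 on $\Sigma^1$. ∎

**Proof of Theorem 2.** For $v>0$, define the nonnegative nondecreasing function
$$B(v)=\sup\{v_2:(x,v_1,v_2)\in\mathcal S^1,\ v_1<v\}.$$

*Step 1: $B$ is finite near 0.* Suppose that player 1 concedes at 0 with $y^1_0<v$. By Lemma 1 and (2),
$$\mathbf E[C^2_{T^2}+K^2_{T^2}]\le W^2_0\le e^vw^2(x).$$
By (3), the expectation in Lemma 5 is $O(v)$. So $B(v)\le1$ for small $v$.

*Step 2: $B(v+s)\le B(v)+B(s)$.* Otherwise there is an equilibrium $N$ in which player 1 concedes at 0, with $y^1_0<v+s$ and $y^2_0>B(v)+B(s)$. Choose $v_1\in(0,v)$ with $y^1_0<v_1+s$, and $v_2\in(B(v),y^2_0-B(s))$. Let $\tilde N$ be the equilibrium from the same state with priors $e^{-v_1}$ and $e^{-v_2}$. Then $\tilde N^1$ does not jump at 0: if it did, $\tilde N^2$ would not, contradicting $v_2>B(v)$.

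Take $c_1=e^s$ and $c_2=e^{B(s)}$, so that
$$a=\tilde y^1+s-y^1,\qquad b=y^2-\tilde y^2-B(s).$$
Time 0 is an advance with $a_0,b_0>0$. By (F1), applied at first passage times of $y^1$, $y^1_t<s$ implies $y^2_t\le B(s)$. So $a_t,b_t>0$ implies $y^2_t>0$ and $\tilde y^1_t>y^1_t-s\ge0$. This is (H), and Proposition 1 gives a contradiction.

Thus $B$ is finite and subadditive. By Fekete's lemma,
$$\theta^*:=\lim_{v\to\infty}\frac{B(v)}v=\inf_{v>0}\frac{B(v)}v<\infty .$$

*Step 3: part (i).* For $\theta>\theta^*$, there is $C_\theta$ with $B(v)\le\theta v+\log C_\theta$ for all $v$. By (F1), at player 1's first concession time $\sigma$,
$$z_2N^2_\sigma\le C_\theta z_2z_1^{-\theta}.\tag{C.1}$$
The left side is the probability that player 2 is still present. As ties have probability zero, this bounds $\Pi$.

Suppose that the bound tends to 0, so that $z_2\to0$. Let $\gamma$ be the duration of the game when player 2 is normal. Her loss relative to $G^2(x)$ is at most $w^2(x)$, and $D^2$ is bounded on $\Sigma^1$. Hence
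$$\mathbf E[C^2_\gamma+K^2_\gamma]\le w^2(x)+C\,\Pi/(1-z_2).$$
By (3), the expected discounted time spent in $\Sigma^2$ before $\gamma$ tends to 0. No one concedes before $X$ enters $\Sigma^2$, so $\gamma$ converges in probability to that entry time.

*Step 4: part (ii).* Let $v>\log(1/z_2)/\theta^*$. Then $B(v)\ge\theta^*v>\log(1/z_2)$. So some $(x,v_1,v_2)\in\mathcal S^1$ has $v_1<v$ and $v_2>\log(1/z_2)$. By (F2), the equilibrium from $x$ has $y^1_0<v$. Player 1 thus exits at 0 with probability at least $1-z_1e^v$. Now let $v$ decrease to its bound. ∎

**Proof of Theorem 3.** (i) Write $\theta=\theta_0$ and fix an equilibrium. Let $d$ be the essential supremum of $y^2-\theta y^1$ over stopping times at which player 1 concedes. It suffices to show that $d\le0$, for then $B(v)\le\theta v$ and (C.1) holds with $C_\theta=1$.

Suppose that $d>0$. Restart at such a time with $y^2-\theta y^1\ge d-\varepsilon$, and call the state $x$. Only player 1's concessions raise this difference, so it stays at most $d$. With $\Lambda=N^1/N^1_0$, this means that
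$$N^2_t\le e^\varepsilon N^2_0\Lambda_t^\theta .$$
Write $T=T^2$, which precedes $\zeta$ when finite, and set
$$I^i=\mathbf E\int_{(0,T]}K^i\,(-d\Lambda),\qquad F^i=\mathbf E\int_0^Te^{-rt}\Lambda_tf^i(X_t)\,dt .$$
Dynkin's formula and integration by parts give
$$\mathbf E\Big[\int_0^T\Lambda\,dC^i+\Lambda_TK^i_T\Big]=D^i(x)+F^i-I^i.\tag{C.2}$$
For $i=2$, the left side is $W^2_0/N^1_0\le D^2(x)$. Since $\Lambda$ decreases only in $\Sigma^1$, we get $F^2\le I^2\le\theta I^1$.

Now let player 1 stop with survival function $\Lambda^{1-\theta}$, and at $T$ at the latest. We have
$$\Lambda_t^\theta(-d\Lambda_t^{1-\theta})\le(1-\theta)(-d\Lambda_t),$$
where at jumps we use $u^\theta\le\theta u+1-\theta$. Contact at 0 and (C.2) therefore give
$$D^1(x)\le e^\varepsilon\big(D^1(x)+F^1-\theta I^1\big).$$
Hence $F^2-F^1\le C\varepsilon$. But $\Lambda\ge z_1$, $f^2>f^1$, and $y^2_0\ge d/2$. This contradicts Lemma 5 for small $\varepsilon$.

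(ii) Fix $l^1$, and take $s$ slightly above $\alpha^1$. Suppose that player 2 exits exactly at the hitting time $\tau_s$ of $s$. As in Lemma 2(i), player 1's stopping region is then $J=[s',x_{R^1}]$, where $\Psi^1_{s'}(s)-R^1(s)=D^1(s)$.

As $x,x'\downarrow\alpha^1$, Taylor's formula gives
$$\Psi^1_x(x')-R^1(x')\sim\kappa(x'-x)^2,\qquad D^1(x)\sim\kappa'(x-\alpha^1)^2 .$$
Here $\kappa,\kappa'>0$, because $rl^1>m\alpha^1$. So, as $s\downarrow\alpha^1$,
$$\Psi^1_s(s')-R^1(s')\sim D^1(s),\qquad \frac{D^1(s')}{D^1(s)}\to\Big(1+\sqrt{\kappa'/\kappa}\Big)^2>1 .$$
We can thus fix $s$ and $\eta\in(0,1)$ with $\Psi^1_s(s')<G^1(s')-\eta D^1(s')$. For $l^2$ close to $l^1$, we have $\alpha^2<s$, and the same inequality holds for player 2. With $\tau$ the hitting time of $J$, it follows that
$$\mathbf E_x\big[C^2_{\tau\wedge\tau_s}+K^2_{\tau_s}1_{\{\tau_s<\tau\}}+\eta K^2_\tau1_{\{\tau<\tau_s\}}\big]<D^2(x),\qquad x\in(s,x_{R^2}].\tag{C.3}$$
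On $(s,s')$ this follows from the tangent inequality. On $J$ it is immediate. On $(x_{R^1},x_{R^2}]$ it holds by continuity, for $l^2$ close to $l^1$.

Let $\lambda=\log(2/\eta)$. We claim that, for small $\theta>0$ and all priors,
$$\theta y^1-y^2\le\theta\lambda\quad\text{whenever player 2 concedes before }\tau_s.\tag{C.4}$$
Otherwise, restart at such a time, within $\varepsilon$ of the essential supremum. Then $y^1_0>\lambda$ and, before $\tau_s$,
$$y^2_0-y^2_t\le\theta(y^1_0-y^1_t)+\varepsilon .$$
On $\{\tau<\tau_s\}$, let $\nu=\inf\{t\ge\tau:y^1_t<y^1_0-\lambda\}\wedge\tau_s$. If $\nu=\tau$, then $W^2_\tau\le e^{-\lambda}N^1_0K^2_\tau$.

If $\nu>\tau$, then $\nu\le T^1$, and $y^2\ge y^2_0-\theta\lambda-\varepsilon$ on $[\tau,\nu)$. This also holds at $\nu$ if $\nu<\tau_s$, since there are no common jumps. Lemma 1 gives
$$e^{\theta\lambda+\varepsilon}K^1_\tau\ge\mathbf E\big[C^1_\nu-C^1_\tau+K^1_\nu1_{\{\nu<\tau_s\}}\mid\mathcal F_\tau\big].$$
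Apply (3), with $s$ in place of $\alpha^2$, and then (O). As $\theta,\varepsilon\to0$, $\nu-\tau$ tends to 0 in conditional probability, uniformly. Letting player 2 wait for $\nu$ during a short window gives $W^2_\tau\le(e^{-\lambda}+o(1))N^1_0K^2_\tau$.

In both cases, $W^2_\tau\le\eta N^1_0K^2_\tau$. By (C.3), player 2 is then not in contact at time 0. This contradiction proves (C.4).

Finally, suppose that $\theta^*<\theta/2$. Start at $x_{R^2}$, with $z_2=z_1^{\theta/2}\to0$. By (C.1), $N^2$ has already fallen at player 1's first concession time. So $y^1=\log(1/z_1)$ at player 2's first concession time. By (C.4), that time cannot precede $\tau_s$ when $z_1$ is small. This contradicts Theorem 2(i). ∎

**Proof of Theorem 4.** Suppose that such a sequence exists, and put $\Lambda=e^{-\kappa L^x}$. Let $\tau$ be the exit time of $(x-\eta,x+\eta)$, for small $\eta$. Against $\Lambda$, player $j$'s loss from waiting until $\tau$ is
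$$v(x')=\mathbf E_{x'}\Big[\int_0^\tau\Lambda\,dC^j+\Lambda_\tau K^j_\tau\Big].$$
We have $\mathbf E_x\tau=O(\eta^2)$, while $L^x_\tau$ is exponential with mean of order $\eta$. As in (C.2), it follows that $v(x)<D^j(x)$. By continuity, $v<D^j$ on a compact neighborhood $J'\subset(x-\eta,x+\eta)$ of $x$.

The processes $z_iN^i$ are monotone and their limit is continuous. They therefore converge uniformly on $[0,\tau]$, in probability. By Doob's inequality, so do player $j$'s conditional losses from waiting until $\tau$, with limit $e^{-rt}\Lambda_tv(X_t)$. With probability tending to 1, player $j$ is thus never in contact before $X$ leaves $J'$. On that event, $y^j$ stays equal to $\log(1/z_j)$ until then.

Let $J$ be a compact interval in the interior of $J'$, with $x$ in its own interior. Let $v_*\le\infty$ be the infimum of $v_i$ over triples $(x',v_1,v_2)\in\mathcal S^i$ with $x'\in J$ and $v_j=\log(1/z_j)$. Apply (F2) at the hitting times of a minimizing sequence. This shows that $y^i\le v_*$ once $X$ has visited all of $J$. By (F1), $y^i$ cannot then fall further while $X\in J$ and $y^j$ is unchanged.

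With positive probability, $X$ covers $J$ and returns to $x$ without leaving $J'$. From that return until $X$ next leaves $J$, $\Lambda$ falls by a positive amount. Yet $N^i$ is constant over this period, outside an event of vanishing probability. This contradicts uniform convergence. ∎
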